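# Horizon-Free Reductions of Approximate Linear Programs for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Under independent demands and unit capacity consumption, the affine approximate linear program for network revenue management is known to reduce to a compact linear program. That program still has variables for every time period. We show that the approximate linear program is exactly equivalent to a linear program with one variable per itinerary, whose constraints can be generated in nearly linear time. We also give an explicit linear program that approximates it to any prescribed accuracy and whose size depends on neither the horizon nor the capacities. Now suppose that the arrival probabilities are piecewise polynomial in time and the input has $S$ bits, so that the horizon can be exponential in $S$. In time $S^{O(K)}$, we compute bid prices whose bound exceeds the best affine bound by at most $S^{-K^2}$ times the largest fare. Under the exponential time hypothesis, the exponent cannot be lowered to $o(K)$. Finally, we approximate the separable piecewise linear bound within a factor of $1+O(\epsilon)$ by a linear program whose size is also independent of the horizon and the capacities.

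## 1 Introduction

A bid price policy attaches a price to a seat on each flight leg and sells an itinerary when its fare covers the prices of the seats it takes. Adelman (2007) derives prices that change over time by fitting affine value functions through a linear program with exponentially many constraints. Tong and Topaloglu (2014) prove that this approximate linear program is equivalent to a compact one. With $m$ legs, $n$ itineraries and $\tau$ periods, their program has $(m+n)\tau$ variables.

This reduction, like the later exact reductions that we know of, keeps a copy of the variables for every period. The model allows at most one request per period, so $\tau$ is at least the total expected demand, and it grows further as time is discretized more finely. When the arrival probabilities are constant over a few long phases, the compact program can be exponentially larger than the description of the problem. The classical deterministic linear program needs only $n$ variables, but it gives a weaker bound and static prices.

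In this paper, we remove the time index from the reduction. We work in the model of Tong and Topaloglu, with independent demands and unit consumption on an arbitrary network. Let $Z$ be the optimal value of the affine approximate linear program and $\bar f$ the largest fare.

First, we give an exact reformulation with $n$ variables. One backward and one forward pass over the horizon generate a violated constraint, and the dual solution gives optimal bid prices (Theorem 1). Second, we merge the periods in advance into $O((n/\epsilon)\log(2/\epsilon))$ blocks. The resulting linear program gives bid prices whose bound is at most $Z+\epsilon m\bar f$, whatever the horizon, capacities and arrival probabilities (Theorem 2). Third, for piecewise polynomial arrival probabilities and an input of $S$ bits, we reach error $\epsilon\bar f$ in time
$$S^{O(1)}\exp\big(O(\sqrt{\log S\,\log(1/\epsilon)})\big)$$
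(Theorem 3). Fourth, the exponential time hypothesis rules out an essentially better tradeoff, in the sense of Theorem 4. Fifth, we remove the horizon and the capacities from the reduction of the stronger piecewise linear approximation, at a relative error of $O(\epsilon)$ (Theorem 5).

The compact affine program first appears in Kunnumkal and Topaloglu (2010). Vossen and Zhang (2015b) and Kunnumkal and Talluri (2016a) extend the equivalence to separable piecewise linear approximations, and Laumer and Barz (2023) treat certain nonseparable ones. The work closest to ours is that of Vossen and Zhang (2015a), who solve the compact affine program by aggregating periods and splitting them as needed. Their method is fast in experiments, but to our knowledge it has no size bound that is independent of the horizon. Kirshner and Nediak (2015) use splines to obtain an approximate continuous-time formulation whose number of variables does not depend on the horizon.

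Kunnumkal and Talluri (2016b) show that the deterministic linear program has value at most $(1+1/c_{\min})Z$, where $c_{\min}$ is the smallest capacity. Theorem 2 replaces this factor by $1+\epsilon/c_{\min}$. General algorithms for linear programs of small treewidth (Dong et al. 2021) have running times nearly linear in $\tau$, whereas that of Theorem 3 is polylogarithmic in $\tau$ for fixed accuracy.

Several of our tools are classical, namely label setting in the style of Dijkstra, Picard iteration and the ellipsoid method. Kawamura (2010) proves hardness results for general Lipschitz differential equations, which are similar in spirit to Theorem 4. The separate treatment of large and small capacities in Theorem 5 follows Anari et al. (2019).

Section 2 gives the model and Section 3 the approximate linear program. Section 4 develops the exact reformulation, and Section 5 aggregates the periods. Sections 6 and 7 give the upper and lower bounds on computation time. Section 8 treats piecewise linear approximations, and Section 9 concludes.

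## 2 Problem Formulation

Let $\mathcal L$ be the set of $m$ legs, $\mathcal J$ the set of $n$ itineraries and $\mathcal T=\{1,\dots,\tau\}$ the set of periods. Leg $i$ has a positive integer capacity $c_i$. Itinerary $j$ has fare $f_j>0$ and uses one seat on each leg of a nonempty set $A_j$. We write $J_i=\{j:i\in A_j\}$ and $N=\sum_j|A_j|$, and we assume that every leg is used.

In period $t$, a request for $j$ arrives with probability $p_{jt}$, where $\sum_jp_{jt}\le1$. Different periods are independent. We assume that $D_j=\sum_tp_{jt}$ is positive.

The state $x\in\mathcal X=\prod_i\{0,\dots,c_i\}$ lists the remaining seats. The feasible decisions are
$$\mathcal U(x)=\{u\in\{0,1\}^n:u_j\le x_i\text{ for all }j\text{ and }i\in A_j\}.$$
With $e_i$ denoting a unit vector and $V_{\tau+1}=0$, the optimal revenue is $V_1(c)$, where
$$V_t(x)=V_{t+1}(x)+\max_{u\in\mathcal U(x)}\sum_{j:u_j=1}p_{jt}\Big\{f_j+V_{t+1}\Big(x-\sum_{i\in A_j}e_i\Big)-V_{t+1}(x)\Big\}.\tag{1}$$

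## 3 Approximate Linear Program

Substituting $\theta_t+\sum_iv_{it}x_i$ for $V_t(x)$ in the linear programming form of (1) gives
$$\begin{aligned}Z=\min\ \ &\theta_1+\sum_ic_iv_{i1}\\ \text{subject to}\ \ &\theta_t-\theta_{t+1}\ge\sum_jp_{jt}\Big(f_j-\sum_{i\in A_j}v_{i,t+1}\Big)u_j-\sum_i(v_{it}-v_{i,t+1})x_i\end{aligned}\tag{2}$$
for all $x\in\mathcal X$, $u\in\mathcal U(x)$ and $t\in\mathcal T$, with $\theta_{\tau+1}=0$ and $v_{i,\tau+1}=0$. Every feasible solution gives bid prices $v_{it}$ and an upper bound on $V_1(c)$.

For any real $c>0$, let $\mathcal Y(c)$ be the set of $y\in[0,1]^{\mathcal J\times\mathcal T}$ that satisfy
$$y_{jt}\le c_i-\sum_{s<t}\sum_{k\in J_i}p_{ks}y_{ks}\qquad\forall\,j,\ i\in A_j,\ t.\tag{3}$$
The *sales* of $y$ are $z_j=\sum_tp_{jt}y_{jt}$. Let $\mathcal Z(c)$ be the set of sales vectors of $\mathcal Y(c)$, and let $Z(c)=\max\{f\cdot z:z\in\mathcal Z(c)\}$. Tong and Topaloglu (2014) prove that $Z=Z(c)$.

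Since $\sum_jp_{jt}\le1$, induction on $t$ shows that the right side of (3) stays nonnegative through period $\tau+1$. Hence $\mathcal Z(c)$ lies in the feasible set of the deterministic linear program,
$$\mathcal D=\Big\{z:0\le z_j\le D_j\ \ \forall j,\quad\sum_{j\in J_i}z_j\le c_i\ \ \forall i\Big\}.$$

**Lemma 1.** *For $\eta\ge0$, we have $Z(c+\eta\mathbf 1)\le Z+\eta\min\{m\bar f,\,Z/c_{\min}\}$.*

*Proof.* Take an optimal $y\in\mathcal Y(c+\eta\mathbf 1)$ and multiply each $y_{jt}$ by $\min_{i\in A_j}c_i/(c_i+\eta)$. The result lies in $\mathcal Y(c)$ and keeps at least a fraction $c_{\min}/(c_{\min}+\eta)$ of the revenue. The original sales on leg $i$ are at most $c_i+\eta$, so the lost revenue is also at most $\eta m\bar f$. □

We use one device both to generate constraints and to recover bid prices. A *certificate* consists of a vector $g\in\mathbb R^n$, numbers $b_{ijt}\ge0$ for $i\in A_j$, and numbers $\lambda_i\ge0$. It defines
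$$\begin{gathered}v_{it}=\lambda_i+\sum_{s\ge t}\sum_{j\in J_i}p_{js}b_{ijs},\qquad\pi_{jt}=g_j-\sum_{i\in A_j}v_{i,t+1},\\ U(g,b,\lambda)=\sum_ic_iv_{i1}+\sum_{t,j}p_{jt}\Big[\pi_{jt}-\sum_{i\in A_j}b_{ijt}\Big]^+.\end{gathered}\tag{4}$$
The function $U$ is nonnegative, convex and positively homogeneous.

Take any array $y$ with sales $r$, and any array $w$ with $w_{i,t+1}=w_{it}-\sum_{j\in J_i}p_{jt}y_{jt}$. Then
$$g\cdot r=\sum_{t,j}p_{jt}y_{jt}\pi_{jt}+\sum_{t,i}v_{i,t+1}(w_{it}-w_{i,t+1}).$$
Summation by parts gives
$$\begin{aligned}g\cdot r-U={}&\sum_i\big[v_{i1}(w_{i1}-c_i)-\lambda_iw_{i,\tau+1}\big]\\&+\sum_{t,j}p_{jt}\Big\{y_{jt}\pi_{jt}-\sum_{i\in A_j}b_{ijt}w_{it}-\Big[\pi_{jt}-\sum_{i\in A_j}b_{ijt}\Big]^+\Big\}.\end{aligned}\tag{5}$$

**Lemma 2.**

*(a) For every certificate, the inequality $g\cdot z\le U(g,b,\lambda)$ is valid for $\mathcal Z(c)$.*

*(b) A certificate with $g=f$ gives a feasible solution to (2) with value $U(f,b,\lambda)$.*

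*(c) Let $\bar U$ be the maximum of $f\cdot z$ over $\mathcal D$ and finitely many certificate inequalities. An optimal dual solution to this linear program gives a feasible solution to (2) with value at most $\bar U$.*

*Proof.* (a) Use (5) with $y\in\mathcal Y(c)$ and $w_{i1}=c_i$. Since $w_{i,\tau+1}\ge0$, $w_{it}\ge y_{jt}$ and $y_{jt}\in[0,1]$, no term is positive.

(b) Set $\theta_t=\sum_{s\ge t}\sum_jp_{js}[\pi_{js}-\sum_ib_{ijs}]^+$. For $u\in\mathcal U(x)$,
$$\sum_i(v_{it}-v_{i,t+1})x_i\ge\sum_jp_{jt}u_j\sum_{i\in A_j}b_{ijt}.$$
Thus the constraints of (2) hold with $v_{i,\tau+1}=\lambda_i$. Resetting $v_{i,\tau+1}$ to zero changes the right side in period $\tau$ by $\sum_i\lambda_i(\sum_{j\in J_i}p_{j\tau}u_j-x_i)\le0$.

(c) The constraints of $\mathcal D$ are themselves certificate inequalities with $b=0$. For the bounds on $z_j$, take $g=\pm e_j$ and $\lambda=0$. For leg $i$, take $g$ to be the indicator of $J_i$ and $\lambda=e_i$. Duality therefore gives weights $\alpha_l\ge0$ with $\sum_l\alpha_lg^l=f$ and $\sum_l\alpha_lU(g^l,b^l,\lambda^l)=\bar U$. By convexity and homogeneity, the weighted sum of the certificates has value at most $\bar U$. Now apply (b). □

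## 4 Constraint Generation

We test whether a point $z\in\mathcal D$ belongs to $\mathcal Z(c)$ by scheduling its sales as late as possible. Given *rates* $q\in[0,1]^{\mathcal J\times\mathcal T}$, define for $1\le t\le\tau+1$
$$R_{jt}=\min\Big\{z_j,\sum_{s\ge t}p_{js}q_{js}\Big\},\qquad w_{it}=c_i-\sum_{j\in J_i}(z_j-R_{jt}),\qquad\Delta=\sum_j(z_j-R_{j1}).\tag{6}$$
Here $R_{jt}$ is the amount of $j$ scheduled from period $t$ onward, and $\Delta$ is the amount left unscheduled. We have $w_{i1}\le c_i$, and $w_{it}\ge R_{jt}$ for $i\in A_j$.

Let $t_j$ be the last $t\in\mathcal T$ with $R_{jt}=z_j$, and let $t_j=0$ if there is none. Set $y_{jt}=0$ for $t<t_j$ and $y_{jt}=q_{jt}$ for $t>t_j$. For $t=t_j$, choose $y_{jt}\in[0,q_{jt}]$ with $p_{jt}y_{jt}=R_{jt}-R_{j,t+1}$. This *schedule* $y$ has sales $R_{j1}$, and it satisfies the recursion for $w$ required in (5).

Let $E=\{(j,t):t>t_j,\ q_{jt}<1\}$. For each pair in $E$, choose a leg $\sigma_{jt}\in A_j$ and a number $\beta_{jt}\ge0$. Form a certificate with $\lambda=0$, with $b_{ijt}=\beta_{jt}$ when $(j,t)\in E$ and $i=\sigma_{jt}$, with $b_{ijt}=0$ otherwise, and with
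$$g_j=\mathbf 1\{t_j=0\}+\sum_{i\in A_j}v_{i,t_j+1}.$$
For $t>t_j$, this choice gives
$$\pi_{jt}=\mathbf 1\{t_j=0\}+\sum_{(k,s)\in E:\ t_j<s\le t,\ \sigma_{ks}\in A_j}p_{ks}\beta_{ks}.\tag{7}$$

**Lemma 3.** *This certificate satisfies*
$$g\cdot z-U\ge\Delta+\sum_{(j,t)\in E}p_{jt}\big\{\beta_{jt}(q_{jt}-w_{\sigma_{jt},t})-|\pi_{jt}-\beta_{jt}|\big\}.$$

*Proof.* Use (5) with $r_j=R_{j1}$, and add $g\cdot(z-r)$ to both sides. Together with the first sum in (5), the added term gives
$$\sum_j(z_j-r_j)\Big(g_j-\sum_{i\in A_j}v_{i1}\Big).$$
This equals $\Delta$, because $z_j>r_j$ only when $t_j=0$.

Outside $E$, the term in braces in (5) vanishes. Indeed, $y_{jt}=0$ and $\pi_{jt}\le0$ for $t<t_j$. Also $\pi_{jt}=0$ for $t=t_j$, while $y_{jt}=1$ and $\pi_{jt}\ge0$ for $t>t_j$. On $E$, dropping indices, the term is
$$\beta(q-w)+q(\pi-\beta)-[\pi-\beta]^+\ge\beta(q-w)-|\pi-\beta|.\qquad\square$$

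We would like to have $q_{jt}=\min\{1,\min_{i\in A_j}w_{it}\}$ and $\beta=\pi$. Both conditions are implicit within a period. The next lemma resolves them.

**Lemma 4.** *Let $a_i,\kappa_j,p_j\ge0$, with $\sum_jp_j\le1$ and $\kappa_j\le p_j$. In $O(N\log N)$ operations, we can find a nonnegative solution to*
$$\omega_i=a_i+\sum_{j\in J_i}\min\Big\{\kappa_j,\ p_j\min_{l\in A_j}\omega_l\Big\}\qquad\forall\,i\tag{8}$$
*and an ordering of the legs by nondecreasing $\omega_i$ with the following property. If $\sigma_j$ is the first leg of $A_j$ in this ordering, then for every $i$,*
$$\sum_{j:\ \sigma_j=i,\ p_j\omega_i<\kappa_j}p_j<1.$$

*Proof.* Raise a level $\xi$ from zero. The load of itinerary $j$ grows as $p_j\xi$ until it reaches $\kappa_j$ or a leg of $A_j$ is fixed. It then stays constant. The excess of an unfixed leg $i$ is $a_i-\xi$ plus the loads of $J_i$, and it starts at $a_i\ge0$.

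At each level, first stop the loads that have reached their caps. Then, as long as some unfixed leg $i$ has zero excess and the slope of its excess is negative, fix that leg with $\omega_i=\xi$. The loads are bounded, so every leg is eventually fixed. Order the legs as they are fixed.

The final load of $j$ is $\min\{\kappa_j,p_j\omega_{\sigma_j}\}$, which proves (8). An itinerary with $\sigma_j=i$ and $p_j\omega_i<\kappa_j$ was still growing when $i$ was fixed. The negative slope at that moment gives the stated inequality. There are $m+n$ events, and stopping $j$ updates $|A_j|$ entries in a heap of event levels. □

**Theorem 1.** *Given $z\in\mathcal D$, we can find one of the following in $O(\tau N\log N)$ arithmetic operations.*

*(a) A point $y\in\mathcal Y(c)$ with sales $z$ in which each itinerary has a single opening time $t_j$. That is, $y_{jt}=0$ for $t<t_j$, and $y_{jt}$ is the largest value allowed by (3) and $y_{jt}\le1$ for $t>t_j$.*

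*(b) A certificate with $g\cdot z>U(g,b,\lambda)$.*

*The certificates in (b) come from a finite family that does not depend on the fares. Problem (2) is equivalent to the linear program in $n$ variables that maximizes $f\cdot z$ over $\mathcal D$ and the inequalities of this family. The optimal values agree, and an optimal dual solution to this program gives an optimal solution to (2).*

*Proof.* For $t=\tau,\dots,1$, apply Lemma 4 with $a_i=w_{i,t+1}$, $p_j=p_{jt}$ and $\kappa_j=\min\{p_{jt},z_j-R_{j,t+1}\}$. Set $q_{jt}=\min\{1,\min_{i\in A_j}\omega_i\}$ and $\sigma_{jt}=\sigma_j$. Then
$$R_{jt}-R_{j,t+1}=\min\Big\{\kappa_j,\ p_{jt}\min_{i\in A_j}\omega_i\Big\},$$
so (8) gives $w_{it}=\omega_i$. If $\Delta=0$, then $w_{i1}=c_i$ and the schedule $y$ satisfies (a).

Suppose that $\Delta>0$. We solve $\beta=\pi$ on $E$ for $t=1,\dots,\tau$ in turn. In period $t$, let $\alpha_j\ge0$ be the part of (7) that does not involve period $t$. Let $d_i$ be the sum of $p_{jt}\beta_{jt}$ over the pairs $(j,t)\in E$ with $\sigma_{jt}=i$. The equations become $\beta_{jt}=\alpha_j+\sum_{l\in A_j}d_l$ and
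$$d_i=\sum_{j:\ (j,t)\in E,\ \sigma_{jt}=i}p_{jt}\Big(\alpha_j+\sum_{l\in A_j}d_l\Big).$$

A pair in $E$ with $p_{jt}>0$ has $q_{jt}<1$ and $R_{jt}<z_j$, so $p_{jt}\omega_{\sigma_j}<\kappa_j$. By Lemma 4, the coefficient of $d_i$ on the right side is less than one. All other legs on the right side come after $i$ in the ordering. Back substitution therefore gives a unique solution, which is nonnegative, in $O(N)$ operations.

Since $q_{jt}=w_{\sigma_{jt},t}$ on $E$, Lemma 3 gives $g\cdot z-U\ge\Delta>0$. The certificate is determined by $(t_j)$, $E$ and $\sigma$, for which there are finitely many possibilities. By Lemma 2(a), these certificates and $\mathcal D$ describe $\mathcal Z(c)$ exactly. Lemma 2(c) and $Z=Z(c)$ complete the proof. □

Thus the affine approximate linear program is the deterministic linear program with additional cuts. For the largest test problems of Tong and Topaloglu (2014), this formulation has 1,200 variables in place of 1,248,000. Generating a cut still visits every period, which we address next.

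## 5 Reducing the Number of Time Periods

When sales are scheduled late, constraint (3) matters only for the last few requests of each itinerary. Fix $\Lambda\ge1$ and $h\in(0,1]$. The *window* of itinerary $j$ is
$$T_j=\Big\{t\in\mathcal T:\sum_{s>t}p_{js}<\Lambda\Big\}.$$
It is a final segment of $\mathcal T$. The expected demand for $j$ in $T_j$ is less than $\Lambda+1$, and it is at least $\Lambda$ unless $T_j=\mathcal T$. Give period $t$ the *weight* $\sum_{j:t\in T_j}p_{jt}$. The total weight is at most $M=n(\Lambda+1)$.

Cut $\mathcal T$ at the start of every window. Within each resulting segment, repeatedly remove the longest initial run of periods with weight at most $h$, or a single period if there is no such run. We call the removed sets *blocks*. Each window is a union of blocks, and each block is a single period or has weight at most $h$. Two consecutive blocks in one segment have total weight greater than $h$. Hence there are at most $2M/h+n+1$ blocks.

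**Lemma 5.** *Let $\delta\in(0,1)$ and $P_1,\dots,P_r\in[0,1]$, with $\sum_lP_l\ge\log_2(1/\delta)$. If $\rho_{r+1}=0$ and $\rho_l\ge\rho_{l+1}+P_l\min\{1,\delta+\rho_{l+1}\}$ for all $l$, then $\rho_1\ge1-\delta$.*

*Proof.* Otherwise $\delta+\rho_l<1$ for every $l$. Then
$$\delta+\rho_l\ge(1+P_l)(\delta+\rho_{l+1})\ge2^{P_l}(\delta+\rho_{l+1}).$$
Multiplying these inequalities gives $\delta+\rho_1\ge1$, a contradiction. □

For a block $B$, write $P_{jB}=\sum_{t\in B}p_{jt}$. Consider the linear program
$$\begin{aligned}\hat Z=\max\ \ &\sum_{j,B}f_jz_{jB}\\ \text{subject to}\ \ &z_{jB}\le P_{jB}\Big(c_i-\sum_{B'<B}\sum_{k\in J_i}z_{kB'}\Big)&&\forall\,j,\ i\in A_j,\ B\\&\sum_B\sum_{k\in J_i}z_{kB}\le c_i&&\forall\,i\\&0\le z_{jB}\le P_{jB}&&\forall\,j,\ B.\end{aligned}\tag{9}$$

**Theorem 2.** *For $\epsilon\in(0,1]$, take $h=\epsilon/2$ and $\Lambda=\lceil\log_2(2/\epsilon)\rceil$. Then (9) has $O((n/\epsilon)\log(2/\epsilon))$ blocks, and*
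$$Z\le\hat Z\le Z+\epsilon\min\{m\bar f,\,Z/c_{\min}\}.$$
*An optimal dual solution to (9) gives a feasible solution to (2) with value at most $\hat Z$.*

*Proof.* Let $b_{ijB}$ and $\lambda_i$ be optimal multipliers of the first two sets of constraints, and set $b_{ijt}=b_{ijB}$ for $t\in B$. Let $s(B)$ be the first period after $B$. With $v$ as in (4), duality gives
$$\hat Z=\sum_ic_iv_{i1}+\sum_{j,B}P_{jB}\Big[f_j-\sum_{i\in A_j}\big(v_{i,s(B)}+b_{ijB}\big)\Big]^+.$$
Since $v_{it}$ is nonincreasing in $t$, we have $\hat Z\ge U(f,b,\lambda)$. Lemma 2(b) gives the feasible solution and the inequality $Z\le\hat Z$.

For the other inequality, let $\delta=\epsilon/2$ and $W_{iB}=c_i-\sum_{B'<B}\sum_{k\in J_i}z_{kB'}$. Consider all arrays that have the same totals $\sum_Bz_{jB}$ as a fixed optimal solution to (9) and satisfy
$$0\le z_{jB}\le P_{jB}\min\Big\{1,\ \delta+\min_{i\in A_j}W_{iB}\Big\}.$$
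This set is nonempty and compact. Choose an element that maximizes the sum of the $z_{jB}$ weighted by the positions of the blocks.

Moving sales to a later block never lowers any $W_{iB}$. Therefore, if $z_{kB}>0$, then $z_{kB'}$ is at its upper bound for every $B'>B$. For $i\in A_k$, the value $W_{iB'}$ is at least the sales of $k$ from $B'$ onward. Also, $P_{kB'}\le1$ for every block in $T_k$. Lemma 5 now shows that an itinerary with positive sales before its window has sales of at least $1-\delta$ inside its window.

Set $y_{jt}=z_{jB}/P_{jB}$ for $t\in B$, reading $0/0$ as zero. Let $w_{it}$ be the right side of (3). Fix $t\in B$ and $i\in A_j$. There are three cases.

- If $B$ is a single period, then $w_{it}=W_{iB}\ge y_{jt}-\delta$.
- If some $k\in J_i$ has $z_{kB}>0$ with $B$ before $T_k$, then $w_{it}\ge1-\delta\ge y_{jt}-\delta$.
- Otherwise, the sales on leg $i$ in $B$ are at most the weight of $B$, so $w_{it}\ge W_{iB}-h\ge y_{jt}-\delta-h$.

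Thus $y\in\mathcal Y(c+\epsilon\mathbf 1)$, and its revenue is $\hat Z$. Lemma 1 completes the proof. □

The proof shows that the error is at most the value of adding $\epsilon$ seats to each leg. For arbitrary arrival probabilities, we can build (9) in $O(n\tau)$ operations.

## 6 Computing Bid Prices to High Accuracy

Suppose now that $\mathcal T$ is divided into phases, and that each $p_{jt}$ is a polynomial in $t$ on each phase. The input lists the network, fares, capacities, phase endpoints and all polynomial coefficients, with rational numbers written in binary. Let $S\ge2$ be its length. Constant arrival probabilities within each phase are a special case.

**Theorem 3.** *For these inputs and every integer $K\ge1$, a deterministic algorithm runs in time $S^{O(K)}$ and returns a feasible solution to (2) with value at most $Z+\bar fS^{-K^2}$. The solution is given as a piecewise polynomial function of $t$.*

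Taking $K=\lceil\sqrt{\log(1/\epsilon)/\log S}\,\rceil$ gives the running time in the introduction. If $K>S$, we can solve the compact program directly in time $2^{O(S)}$. We therefore assume that $K\le S$ and set
$$\delta=\frac{S^{-K^2}}{5m},\qquad\Lambda=\lceil\log_2(1/\delta)\rceil,\qquad h=S^{-K}.$$
Then $M=S^{O(1)}$, and the least integer $\ell$ with $h^\ell\le\delta/M$ is $O(K)$. We find the windows and blocks by binary search, and we also cut the blocks at the phase endpoints. There are $S^{O(K)}$ blocks.

The next lemma carries out the two passes of Theorem 1 one block at a time.

**Lemma 6.** *Given a rational $z\in\mathcal D$ of length $S^{O(1)}$, in time $S^{O(K)}$ we can either establish that $f\cdot z\le Z+4m\delta\bar f$, or find a piecewise polynomial certificate with $g\cdot z>U$ and compute $U$.*

*Proof.* **Backward pass.** We construct a nonnegative array $\omega$ and use the rates
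$$q_{jt}=\min\Big\{1,\min_{i\in A_j}\omega_{it}\Big\}\ \text{ for }t\in T_j,\qquad q_{jt}=1\ \text{ for }t\notin T_j.$$
We will ensure that the array $w$ in (6) satisfies
$$w_{it}+\delta\le\omega_{it}\le w_{it}+3\delta.\tag{10}$$
Process the blocks from last to first.

On a single period $t$, apply Lemma 4 to the itineraries with $t\in T_j$, with $\kappa_j$ as in Theorem 1. Take $a_i$ to be $2\delta+w_{i,t+1}$ plus the sum of $\kappa_j$ over the other itineraries in $J_i$. This gives $\omega_{it}=w_{it}+2\delta$.

On a longer block, let $F$ map a nonnegative trial array $\omega$ on the block to the resulting array $w+2\delta$. The block has weight at most $h$. Thus $F$ is $h$-Lipschitz in the maximum norm, and any two of its values are within $h$ of each other. The iterate $\omega=F^{\ell+1}(0)$ satisfies $\|F(\omega)-\omega\|\le h^{\ell+1}\le\delta$, which gives (10).

**The case $\Delta\le\delta$.** We claim that the schedule satisfies $y_{jt}\le w_{it}+3\delta$ for $i\in A_j$. For $t\in T_j$, this follows from (10). If $t\notin T_j$ and $y_{jt}>0$, then every $s\in T_j$ comes after $t_j$. For these periods, $R_{js}=R_{j,s+1}+p_{js}q_{js}$, and (10) gives $q_{js}\ge\min\{1,\delta+R_{j,s+1}\}$. Lemma 5 gives $w_{it}\ge R_{jt}\ge1-\delta$, which proves the claim.

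Since $w_{i1}\le c_i$, it follows that $y\in\mathcal Y(c+3\delta\mathbf 1)$. By Lemma 1,
$$f\cdot z\le Z+3m\delta\bar f+\Delta\bar f\le Z+4m\delta\bar f.$$

**The case $\Delta>\delta$.** Let $\sigma_{jt}$ attain the minimum in the definition of $q_{jt}$, using the ordering of Lemma 4 on single periods. By (10), we have $q_{jt}-w_{\sigma_{jt},t}\ge\delta$ on $E$. Every pair in $E$ has $t\in T_j$, so $\sum_Ep_{jt}\le M$.

Choose $\beta$ block by block, from first to last. On a single period, solve $\beta=\pi$ as in Theorem 1. On a longer block, (7) defines an affine map $G$ from the values of $\beta$ on the block to those of $\pi$. It has nonnegative coefficients and is $h$-Lipschitz. Take $\beta=G^\ell(0)$.

Let $Q=\sum_Ep_{jt}\beta_{jt}$ for the completed array. On each block, $\|G(0)\|\le1+Q$. Hence, throughout $E$,
$$|\pi_{jt}-\beta_{jt}|\le h^\ell(1+Q)\le\frac{\delta}{M}(1+Q).$$
Lemma 3 gives $g\cdot z-U\ge\Delta+\delta Q-\delta(1+Q)>0$.

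**Running time.** On each block, we store every array as a polynomial in $t$ on each of several intervals of integers. A nonzero polynomial of degree $r$ splits such an interval into at most $2r+1$ intervals of constant sign. Root isolation finds them in polynomial time.

To apply $F$, first split by the signs of all differences $\omega_{it}-\omega_{lt}$ and $\omega_{it}-1$. Then multiply the rates by $p_{jt}$ and sum over time in closed form. Finally, split once for each $j$ where $R_{jt}$ reaches $z_j$. These steps raise the degree by at most $S+1$ and multiply the number of intervals by $S^{O(1)}$.

Only numbers pass from one block to the next. After $O(K)$ iterations, the degree is therefore $O(KS)$ and there are $S^{O(K)}$ intervals. One more split makes $E$ and $\sigma$ constant on each interval, after which $G$ needs no splitting. A last split evaluates the positive parts in $U$.

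All breakpoints are integers between $1$ and $\tau+1$. Each application of $F$ or $G$ thus adds $S^{O(1)}$ bits to a common denominator and to the numerators of the current numbers. The same holds for each single period, where the new numbers solve a triangular system whose coefficients are formed from $1$ and sums of arrival probabilities. There are $S^{O(K)}$ such steps, so all numbers have $S^{O(K)}$ bits. □

We use the ellipsoid method in the following form (Grötschel et al. 1988, Theorem 3.2.1). Let $\rho\in(0,1)$, and suppose that each rational query $z$ is answered by a nonzero rational vector $g(z)$. The method makes queries whose number and length are polynomial in $n$, $\log\tau$ and $\log(1/\rho)$. At termination, the set
$$\{x\in[0,\tau]^n:g(z)\cdot x\le g(z)\cdot z\text{ for every query }z\}$$
contains no cube of side $\rho$. The remaining work is polynomial in the same quantities and in the length of the answers.

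*Proof of Theorem 3.* Let $\gamma=\min_jD_j/\tau$ and $\rho=\gamma\delta/\tau$, so that $\log(1/\rho)=S^{O(1)}$. Answer a query outside $\mathcal D$ with the normal of a violated constraint. For a query in $\mathcal D$, use Lemma 6. Answer with $g$ if it returns a certificate, and with $-f$ otherwise.

Let $\mathcal K$ be the intersection of $\mathcal D$ with the certificate inequalities found. Let $x^*$ maximize $f\cdot x$ over $\mathcal K$, with value $\bar U\le\tau\bar f$. We claim that $\bar U\le Z+5m\delta\bar f$.

For $x\in[0,\gamma]^n$, the array $y_{jt}=x_j/D_j\le1/\tau$ satisfies (3). Hence $[0,\gamma]^n\subseteq\mathcal Z(c)\subseteq\mathcal K$, and $\mathcal K$ contains the cube
$$(1-\delta/\tau)\,x^*+(\delta/\tau)\,[0,\gamma]^n$$
of side $\rho$. If the claim fails, every point of this cube has $f\cdot x\ge\bar U-\delta\bar f>Z+4m\delta\bar f$. The cube then satisfies the inequalities of all the answers, a contradiction.

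Lemma 2(c) now gives the required solution. It combines $S^{O(1)}$ piecewise polynomial certificates, so we can compute $v$ and $\theta$ in time $S^{O(K)}$. □

## 7 A Lower Bound on the Computation Time

Theorem 3 is not polynomial in $\log(1/\epsilon)$. We show that this is unavoidable under standard assumptions. Counting the cliques of a given size in a graph is #P-hard (Valiant 1979). Under the exponential time hypothesis, no algorithm detects a $k$-clique in a graph with $\nu$ vertices in time $\chi(k)\nu^{o(k)}$ for any computable function $\chi$ (Chen et al. 2006).

**Theorem 4.** *Consider inputs with unit capacities, at most three legs per itinerary, and arrival probabilities that are constant over $t\ge2$.*

*(a) If $Z$ can be computed within $\epsilon\bar f$ in time polynomial in $S$ and $\log(1/\epsilon)$, then every #P function can be computed in polynomial time.*

*(b) Under the exponential time hypothesis, no algorithm computes $Z$ within $\bar fS^{-K^2}$ in time $\chi(K)S^{o(K)}$ for a computable function $\chi$.*

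*Proof.* Take a graph on $\{0,\dots,\nu-1\}$ and an integer $k$ with $3\le k\le\nu$. Let $H=\nu^k$.

**A circuit.** We build a layered circuit with an integer input $t\ge0$. Layer zero holds the single gate $t$. Every other gate is an integer constant plus an integer combination of the positive parts of gates in lower layers. For integers $x$ and $a$,
$$\mathbf 1\{x\ge a\}=[x-a+1]^+-[x-a]^+.$$
For $0\le x<\nu^{l+1}$, two layers therefore compute the digit $\sum_{a=1}^{\nu-1}\mathbf 1\{x\ge a\nu^l\}$ and the remainder modulo $\nu^l$. Thus $2k$ layers extract the $k$ base-$\nu$ digits of any $t<H$.

Two digits $a$ and $a'$ are adjacent exactly when $\nu a+a'$ equals the code of an ordered edge, and an equality test is a difference of two such indicators. Two more layers compute
$$X^*(t)=1-\binom k2+(\text{number of adjacent pairs of digits}).$$
Hence $\sum_{t=0}^{H-1}[X^*(t)]^+$ is $k!$ times the number of $k$-cliques. The circuit has depth $d\le2k+2<H$ and $O(k^2\nu^2)$ gates. Its coefficients, and its gate values for $t<H$, have magnitude $\nu^{O(k)}$.

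**A recursion.** For each gate $X$ in layer $l$ and each $s\in\{0,\dots,d-l\}$, introduce the *signal* $X(t+s)$, with rank $l+1$. For $l\ge1$, its increment from $t$ to $t+1$ is an integer combination of the positive parts of lower gates at $t+s$ and $t+s+1$. These are all signals of lower rank.

Add the constant signal $1$ with rank zero, which supplies the increments in layer zero. Also add a *counter* of rank $d+2$ that starts at zero and has increment $[X^*(t)]^+$. Writing $r(e)$ for the rank, the signals $Y_e$ satisfy
$$Y_e(t+1)=Y_e(t)+\sum_{e':\,r(e')<r(e)}\gamma_{ee'}\,[Y_{e'}(t)]^+\tag{11}$$
with integer coefficients. At time $H$, the counter equals $k!$ times the number of $k$-cliques.

Choose an integer $\Gamma=\nu^{O(k)}$ that is at least $100$, $H$, $d+3$, the number of signals, and all $|\gamma_{ee'}|$ and $|Y_e(0)|$. Set $\mu=\Gamma^{-8}$ and $\eta_e=\Gamma^{-10(r(e)+1)}$.

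**The network.** Each signal $e$ has two legs $e^+$ and $e^-$ of unit capacity, and $\tau=H+1$. Consider the solution $y$ in which every $y_{jt}$ takes the largest value allowed by (3). Let $w_i(t)$ be the capacity that it leaves on leg $i$ after period $t+1$.

Every leg has a single-leg itinerary. In period one, only these itineraries are requested, with probabilities chosen so that
$$w_{e^-}(0)=1-(d+3-r(e))\Gamma^{-4},\qquad w_{e^+}(0)=w_{e^-}(0)+\eta_eY_e(0).$$
These probabilities are positive and sum to at most $4\Gamma^{-2}$.

For each $\gamma_{ee'}>0$, add the itineraries $\{e'^+,e^-\}$ and $\{e'^+,e'^-,e^+\}$. For each $\gamma_{ee'}<0$, add them with $e^+$ and $e^-$ exchanged. In every later period, each of the two has probability
$$(1-\mu)|\gamma_{ee'}|\,\eta_e/\eta_{e'}\le\Gamma^{-9}.$$
The single-leg itinerary of leg $i$ has probability $\mu$ minus the total probability of the two-leg itineraries in which $i$ has the lower rank. This number is nonnegative.

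The total probability in each later period is at most $3\Gamma^{-7}$. Both legs of $e$ therefore stay within $4\Gamma^{-6}<\Gamma^{-4}/2$ of $w_{e^-}(0)$. Consequently, a leg of lower rank always has less remaining capacity than a leg of higher rank.

Let $\xi_e=w_{e^+}-w_{e^-}$. The one-leg and two-leg itineraries in which $e^\pm$ has the lowest rank remove a fraction $\mu$ of its remaining capacity. A three-leg itinerary containing both $e^+$ and $e^-$ leaves $\xi_e$ unchanged. For the two itineraries associated with $\gamma_{ee'}$, we use
$$w_{e'^+}-\min\{w_{e'^+},w_{e'^-}\}=[\xi_{e'}]^+.$$
Altogether,
$$\xi_e(t+1)=(1-\mu)\Big\{\xi_e(t)+\sum_{e'}\gamma_{ee'}\frac{\eta_e}{\eta_{e'}}[\xi_{e'}(t)]^+\Big\}.$$
By (11) and induction, $\xi_e(t)=\eta_e(1-\mu)^tY_e(t)$ for $0\le t\le H$.

**Optimality.** Choose $\psi_i\in\{1,2\}$ and set $f_j=\sum_{i\in A_j}\psi_i\in[1,6]$. Define a certificate with $g=f$ and $\lambda=0$, working backward in time. Put $b_{ijt}=\pi_{jt}$ on one leg of $A_j$ with the least remaining capacity at the start of period $t$, and zero on the others.

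The total expected demand is less than $1/6$. Backward induction therefore gives $\sum_iv_{it}<1$ and $0\le\pi_{jt}\le6$, so this is a valid certificate. Every term in (5) vanishes. By Lemma 2(a), $y$ is optimal, and
$$Z=\sum_i\psi_i\,(1-w_i(H)).$$

Let $e$ be the counter. Form two instances, one with $\psi_{e^-}=2$ and one with $\psi_{e^+}=2$, and with all other weights equal to one. Their optimal values differ by $\xi_e(H)$, and
$$|\xi_e(H)/\eta_e-Y_e(H)|\le H^2\mu\le\Gamma^{-6}.$$
Knowing both values within $\eta_e/10$ thus determines the number of $k$-cliques.

Finally, $\eta_e=\nu^{-O(k^2)}$, the instances can be built in polynomial time, and $\nu\le S\le\nu^{O(1)}$. The required accuracy has polynomially many bits, which proves (a). It is reached with $K=O(k)$, which proves (b). □

## 8 Piecewise Linear Approximations

We return to arbitrary arrival probabilities. Let $Z_{PL}$ be the value of the approximate linear program with approximations $\sum_iV_{it}(x_i)$, where each $V_{it}$ is an arbitrary function. Kunnumkal and Talluri (2016a) and Vossen and Zhang (2015b) show that it equals the following Lagrangian bound.

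Choose fare allocations $\phi_{ijt}\ge0$ with $\sum_{i\in A_j}\phi_{ijt}\ge f_j$. Write $\partial V(x)=V(x)-V(x-1)$. With $V_{i,\tau+1}=0$ and $V_{it}(0)=0$, define
$$V_{it}(x)=V_{i,t+1}(x)+\sum_{j\in J_i}p_{jt}\,[\phi_{ijt}-\partial V_{i,t+1}(x)]^+,\qquad1\le x\le c_i.\tag{12}$$
Then $Z_{PL}=\min_\phi\sum_iV_{i1}(c_i)$. Writing (12) as inequalities, with a variable for each positive part, gives a linear program whose size grows with $\tau$ and the capacities.

The operator in (12) is monotone. Moreover, $\partial V_{it}(x)$ is nonnegative and nonincreasing in both $x$ and $t$ (Talluri and van Ryzin 2004, Chapter 2).

**Lemma 7.** *Let $C=\sum_ic_i$ and $\epsilon\in(0,1]$. Form the blocks with $\Lambda=C/\epsilon$ and $h=\epsilon$. Discard the demand for each itinerary outside its window, and merge each block into one period by adding the probabilities. For all nonnegative fares, the bound $\hat Z_{PL}$ of the merged problem satisfies $Z_{PL}/(1+\epsilon)\le\hat Z_{PL}\le(1+\epsilon)Z_{PL}$.*

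*Proof.* Let $p'$ be the probabilities after discarding but before merging, and let $Z'$ be their bound. Clearly $Z'\le Z_{PL}$. It suffices to show that $Z_{PL}\le(1+\epsilon)Z'$ and $Z'\le\hat Z_{PL}\le(1+\epsilon)Z'$.

Take optimal $\phi$ and $V$ for $p'$, and let $\eta=Z'/\Lambda$. Suppose that $T_j$ starts at $t_0>1$. Sum (12) at $x=c_i$ over $i\in A_j$ and $t\ge t_0$, keeping only the terms for $j$. Monotonicity of $\partial V$ in time gives
$$f_j-\sum_{i\in A_j}\partial V_{i,t_0}(c_i)\le\eta.$$
We may therefore reset $\phi_{ijt}=\partial V_{i,t_0}(c_i)+\eta$ for $t<t_0$. The functions $V_{it}(x)+\eta x$ then satisfy (12) with "$\ge$" for the original probabilities, since every restored request contributes zero. Hence $Z_{PL}\le Z'+\eta C=(1+\epsilon)Z'$.

Next fix any $\phi$ and a leg $i$, and let $V$ be its value function under $p'$. For a block $B=\{a,\dots,e\}$, define
$$(\Phi_BW)(x)=W(x)+\sum_{t\in B}\sum_{j\in J_i}p'_{jt}[\phi_{ijt}-\partial W(x)]^+,$$
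with $(\Phi_BW)(0)=W(0)$. This operator is monotone and commutes with adding constants. For $t\in B$,
$$0\le\partial V_{t+1}(x)-\partial V_{e+1}(x)\le V_a(c_i)-V_{e+1}(c_i).$$
It follows that
$$0\le\Phi_BV_{e+1}-V_a\le h\,\{V_a(c_i)-V_{e+1}(c_i)\},$$
where the middle expression is zero for a single period. Composing the operators $\Phi_B$ thus gives a value at $c_i$ between $V_1(c_i)$ and $(1+h)V_1(c_i)$.

Averaging $\phi_{ijt}$ over each block with weights $p'_{jt}$ preserves feasibility. By convexity, it does not increase $\Phi_B$. For allocations that are constant on blocks, the operators $\Phi_B$ are those of the merged problem. Minimizing over $\phi$ proves $Z'\le\hat Z_{PL}\le(1+\epsilon)Z'$. □

**Theorem 5.** *For $\epsilon\in(0,1/2]$, there is an explicit linear program with $O(Nmn/\epsilon^6)$ variables and constraints whose value lies between $Z_{PL}/(1+\epsilon)$ and $(1+\epsilon)Z_{PL}/(1-\epsilon)$.*

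*Proof.* Call leg $i$ large if $c_i>1/\epsilon^2$, and small otherwise. The deterministic bound for leg $i$ is
$$F_i(\phi)=\min_{\lambda_i\ge0}\Big\{c_i\lambda_i+\sum_t\sum_{j\in J_i}p_{jt}[\phi_{ijt}-\lambda_i]^+\Big\}.$$
Alaei (2014) shows that an online policy for a single resource of capacity $c_i$ can serve each request with $1-1/\sqrt{c_i+3}$ times its probability in the deterministic solution. Thus $(1-\epsilon)F_i\le V_{i1}(c_i)\le F_i$ on large legs. Replacing $V_{i1}(c_i)$ by $F_i$ on these legs gives a bound between $Z_{PL}$ and $Z_{PL}/(1-\epsilon)$.

Fix $\lambda$, and let $f^\lambda_j=[f_j-\sum_{i\in A_j\text{ large}}\lambda_i]^+$. Allocating $\lambda_i$ to a large leg costs nothing. Further allocation costs $p_{jt}$ per unit there, and at most $p_{jt}$ per unit on a small leg. The modified bound therefore equals
$$\min_{\lambda\ge0}\Big\{\sum_{i\text{ large}}c_i\lambda_i+\sum_{j\text{ with no small leg}}D_jf^\lambda_j+Z^{\rm small}_{PL}(f^\lambda)\Big\},$$
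where the last term is the bound for the network restricted to the small legs.

Apply Lemma 7 to this term, noting that the blocks do not depend on the fares. Here $C\le m/\epsilon^2$, so there are $O(mn/\epsilon^4)$ blocks. Each needs $O(N/\epsilon^2)$ variables and constraints. The objective is nondecreasing in $f^\lambda$, so the positive parts in $f^\lambda$ can be linearized, giving a single linear program. □

## 9 Conclusions

With independent demands and unit consumption, the affine approximate linear program has an exact reformulation with one variable per itinerary. Both the affine and the piecewise linear bounds can be approximated by linear programs whose size does not depend on the horizon or the capacities. For piecewise polynomial arrival probabilities, we obtained a tradeoff between accuracy and computation time for the affine bound, with an exponent that is optimal in order under the exponential time hypothesis.

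These are worst-case results, and we have not tested them computationally. The aggregated programs are smaller than the earlier ones only when the horizon is long, and our guarantees concern the bounds rather than the revenue of the resulting policies. We do not know whether Theorems 1 and 3 extend to piecewise linear approximations.
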